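# Nearly Optimal PAC Learning with a Constant Number of Stored Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A space-bounded learner reads a stream of examples and may keep only a constant number of them, however small its target error $\epsilon$. The known general method for this model needs a sample size polynomial in $1/\epsilon$, with the compression size of the class in the exponent. We show that a constant number of stored examples is compatible with sample size $O(\epsilon^{-1}\log^{\alpha}(1/\epsilon))$, for every $\alpha>0$, on a broad family of classes. It contains all maximum and extremal classes, all classes definable in an o-minimal structure (in particular, every fixed ReLU or sigmoid network), and their Boolean combinations. The underlying algorithm has constant memory and makes polylogarithmically many mistakes on a randomly ordered stream. For an arbitrary class of finite VC dimension, we obtain constant storage with sample size $O(\epsilon^{-1-\alpha})$.

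## 1 Introduction

Boosting by filtering [21, 10] is the classical way to learn from a stream without keeping it. For a class of finite VC dimension, it reaches error $\epsilon$ from $\widetilde O(1/\epsilon)$ examples. However, it retains a hypothesis from every round, so its memory grows without bound as $\epsilon\to0$.

Haussler [12] and Floyd [8] initiated the study of learners whose number of stored examples does not depend on $\epsilon$. Ameur, Fischer, Höffgen and Meyer auf der Heide [1] gave a general construction: draw a few examples, decode them with a compression scheme, test the result, and repeat. This method has to wait until a whole compression set is drawn at once, which puts the compression size in the exponent of its sample size.

Some classes allow much more. For rectangles, a few extreme examples imply all the earlier positive ones, which can therefore be discarded without loss. No such rule is available for a general maximum class, or even for a small neural network. The consistent parameters may form many complicated regions, and discarding an example readmits hypotheses that had been excluded. This leads to the question studied here: *can such classes be learned with a constant number of stored examples and a sample size nearly linear in $1/\epsilon$?*

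### 1.1 Our contributions

We give a positive answer for a family of classes that we call *tame*.

**Theorem (Informal statement).** *Fix $\alpha>0$. Every maximum class, and every class definable in an o-minimal structure, can be PAC learned in one pass from $O(\epsilon^{-1}\log^\alpha(1/\epsilon))$ examples while storing $O(1)$ of them. Every class of finite VC dimension can be learned with $O(1)$ stored examples from $O(\epsilon^{-1-\alpha})$ examples.*

Even with unlimited memory, $\Omega(1/\epsilon)$ examples are needed for a nontrivial class, and the standard guarantee for empirical risk minimization is $O(\epsilon^{-1}\log(1/\epsilon))$ [4].

The main algorithm has three ingredients:

1. It tries to *refute* the class, by finding a short list of examples on which every hypothesis has constant error. It cannot succeed, and we show that it must therefore make few mistakes.
2. Before it discards a list, it refutes the boundary of the region that survived that list. The boundary has lower dimension, which permits recursion.
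3. A pigeonhole procedure combines many partial refutations in bounded memory.

The hidden constants depend on the class and on $\alpha$, and they are very large. Our results concern the dependence on $\epsilon$, and we make no claim about running time.

### 1.2 Relation to past work

Haussler [12] gave space-bounded learners for particular classes, such as unions of intervals. Floyd [8] treated maximum classes of dimension $d$ with $d$ stored examples, and gave a sufficient condition for her algorithm never to return to a rejected hypothesis. Ameur et al. [1] characterized the number of stored examples by a compression parameter. The last two works use far less storage than we do, but do not give nearly linear sample size in general.

Hopkins, Kane, Lovett and Moshkovitz [14] obtain constant memory and $\widetilde O(1/\epsilon)$ samples from *lossless* compression. Their applications are rectangles, decision trees and planar halfspaces, and use queries beyond labels. To our knowledge, ours are the first constant-storage learners with nearly linear sample size for all maximum classes, or for all semialgebraic classes.

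Every VC class has a compression scheme of bounded size [19], and size $O(d^2\log^2 d)$ was recently achieved [5]. In those results the compressor sees the entire sample. The sample-optimal learners of [11, 13] likewise work with a stored sample. Memory lower bounds such as [20] concern growing dimension rather than growing accuracy.

We use several existing ideas. Recursion on a boundary is familiar from low-dimensional linear programming [17, 22] and from compression for maximum classes [9]. Our pigeonhole procedure resembles the proof of the sunflower lemma [7], and our base case is weighted majority [16]. The passage to PAC bounds combines trial and error [1], the minimax and sparsification argument of Moran and Yehudayoff [19], and filtering [21, 10].

## 2 Background and problem formulation

### 2.1 Learning with bounded memory

Let $\mathcal C\subseteq\{0,1\}^{\mathcal X}$ be a nonempty class. An *example* is a pair $(x,c(x))$, where the target $c\in\mathcal C$ is unknown. For a list or distribution $\tau$ of examples, $\mathrm{err}_\tau(h)$ is the fraction that $h$ misclassifies. We write $\log$ for the base-two logarithm.

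A learner with *$K$ registers and $b$ bits* has a state consisting of a list of at most $K$ examples that it has seen, together with a $b$-bit string. When an example arrives, the learner may store it, delete stored examples and rewrite the string. Its hypothesis is a function of its state. Computation is unrestricted, but nothing else is carried between steps. In particular, the learner cannot store real-valued parameters.

We consider two protocols.

- **PAC protocol.** The points are i.i.d. from an unknown distribution $D$, and the learner may toss coins. With probability at least $1-\delta$, it must output $h$ with $\mathrm{err}_D(h)\le\epsilon$. We make the customary measurability assumptions, which are vacuous for discrete $D$.
- **Random-order protocol.** A fixed list of $n$ examples, possibly with repetitions, arrives in uniformly random order. The learner predicts each label before seeing it.

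We repeatedly use the following consequence of uniform convergence.

**Fact 1** ([23]). *For all $d$ and $\eta>0$ there is $k=k(d,\eta)$ with the following property. Given a class of VC dimension at most $d$ and a finitely supported distribution $\nu$ on examples, some list $\tau$ of $k$ examples from the support of $\nu$ satisfies $|\mathrm{err}_\tau(h)-\mathrm{err}_\nu(h)|\le\eta$ for all $h$ in the class.*

### 2.2 Structural conditions

Consider a family $(h_\theta)_{\theta\in\Theta}$ of binary functions. A point $x$ *splits* a set $P\subseteq\Theta$ if $h_\theta(x)$ takes both values on $P$.

**Definition 1 (Tame class).** The class $\mathcal C$ is *tame* if it is contained in a family $(h_\theta)_{\theta\in\Theta}$ of finite VC dimension that carries the following structure.

There are an integer $p$, a nondecreasing function $B:\mathbb N\to\mathbb N$, and an indexed collection of nonempty subsets of $\Theta$, called *strata*. Each stratum has a *depth* in $\{0,\dots,p\}$, and $\Theta$ is a stratum of depth $0$. For each stratum $U$ of depth $j$ and each finite $T\subseteq\mathcal X$, there are

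- a partition $\mathcal P(U,T)$ of $U$ into at most $B(|T|)$ nonempty *pieces*, and
- a set $\partial(U,T)$ of at most $B(|T|)$ strata of depth $j+1$, which is empty when $j=p$.

These satisfy two conditions.

**(T1) Refinement.** No point of $T$ splits a piece of $\mathcal P(U,T)$. If $T'\subseteq T$, then $\mathcal P(U,T)$ refines $\mathcal P(U,T')$.

**(T2) Separation.** For any finite $T$ and $T'$, a piece of $\mathcal P(U,T')$ that is disjoint from all strata in $\partial(U,T)$ lies within a single piece of $\mathcal P(U,T)$.

In geometric terms, the points of $T$ cut $U$ into connected regions, and $\partial(U,T)$ consists of the walls between them.

A finite class is *extremal* if the number of sets it shatters equals its cardinality. We call an arbitrary class extremal if its restriction to every finite set is extremal. Maximum classes, which meet Sauer's bound with equality on every finite set, are extremal [18].

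**Proposition 1.** *The following classes are tame.*

1. *Extremal classes of finite VC dimension $d$, with $p=d$ and $B(t)=2^t$.*
2. *Classes $h_\theta(x)=\mathbb 1[(\theta,x)\in E]$, where $E\subseteq\mathbb R^p\times\mathbb R^{p'}$ is definable in an o-minimal expansion of the real field.*
3. *Classes of finite Littlestone dimension.*
4. *Classes $\{x\mapsto f(c(x),c'(x)):c\in\mathcal C,\ c'\in\mathcal C'\}$, where $\mathcal C,\mathcal C'$ are tame and $f$ is a Boolean function.*

See Appendix C for the proof. The second item covers all semialgebraic classes. By Wilkie's theorem [24], it also covers any fixed network built from arithmetic, threshold, ReLU, sigmoid and softmax gates.

## 3 Algorithms

This section describes the random-order learner, which consists of two mutually recursive procedures. The conversion to a PAC learner is given in Appendix B.

### 3.1 Some intuition

Suppose that we can refute any bounded collection of strata of depth $j+1$, and wish to refute a stratum $U$ of depth $j$. A recursive call returns a list $\tau$ of $k$ examples. By Fact 1, the length $k$ can be kept *independent of how many strata the call refuted*. The parameters in $U$ with small error on $\tau$ therefore occupy at most $B(k)$ pieces.

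Now ask the next call to refute the walls around these pieces. Each new surviving piece is then inside an old one or disjoint from all of them. Disjoint pieces are useful, because the average of many lists with disjoint survivors has no survivors. A nested piece is useful too, because it can overwrite the old one. In a randomly ordered stream, we can force every such nested chain to be short.

The difficulty is that one list can have a nested piece and a disjoint piece at the same time. We therefore number the pieces and handle one number at each level of a second recursion.

### 3.2 The procedure Refute

Fix a tame structure whose family has VC dimension $d$. Also fix an ordering of every $\mathcal P(U,T)$ and $\partial(U,T)$, and a *representative* parameter in every piece. Set
$$\eta=\frac1{6(p+2)},\qquad \mu_j=(2j+1)\eta,\qquad k=k(d,\eta).$$
Thus $\mu_0>0$ and $\mu_{p+1}=\frac13-\eta$. Let $\mathrm{Thin}(\nu)$ be a list given by Fact 1. All choices and ties are resolved by fixed rules.

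A *certificate* is a list $\tau$ of $k$ examples. It *refutes $\theta$ at level $\mu$* if $\mathrm{err}_\tau(h_\theta)\ge\mu$. We also write $\tau$ for its set of points.

The procedure Refute takes a depth $j$, a finite set $\mathcal U$ of strata of that depth, and a finite nonempty set $F\subseteq\Theta$. Its task is to refute $F\cup\bigcup\mathcal U$ at level $\mu_j$. When $j=p+1$, the set $\mathcal U$ is empty.

> **Algorithm 1: Refute$(j,\mathcal U,F)$**
>
> 1. If $j=p+1$, give each $\theta\in F$ weight one and predict on the stream by weighted majority. After each mistake, store the example and halve the weights of the parameters that misclassify it. After $\lceil13\log(2|F|)\rceil$ mistakes, return Thin of the uniform distribution on these examples.
> 2. Otherwise, set $b=|\mathcal U|\,B(k)$ and $\nu\leftarrow$ Spread$(b,\,b/\eta,\,\emptyset,\,F)$. This is a distribution on certificates.
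> 3. Return $\mathrm{Thin}(\bar\nu)$, where $\bar\nu$ draws $\tau\sim\nu$ and then a uniform entry of $\tau$.

The learner runs Refute$(0,\{\Theta\},\{\theta_0\})$ for a fixed $\theta_0$. Only step 1 makes predictions, and the hypothesis changes only after a mistake.

### 3.3 The procedure Spread

This procedure works inside a call Refute$(j,\mathcal U,\cdot)$. Identify $\{1,\dots,b\}$ with the pairs $(U,a)$, where $U\in\mathcal U$ and $1\le a\le B(k)$, and call these pairs *coordinates*.

For a coordinate $i=(U,a)$ and a certificate $\tau$, let $P_i(\tau)$ be the $a$-th piece of $\mathcal P(U,\tau)$, provided that this piece exists and its members have error less than $\mu_{j+1}$ on $\tau$. Otherwise let $P_i(\tau)=\emptyset$. By (T1) the error is constant on each piece, so
$$\bigcup_{i\le b}P_i(\tau)=\Big\{\theta\in\textstyle\bigcup\mathcal U:\ \mathrm{err}_\tau(h_\theta)<\mu_{j+1}\Big\}.\tag{1}$$

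A *bundle* $\nu$ is a finitely supported distribution on certificates. Its *load* in coordinate $i$ is $\sup_\theta\Pr_{\tau\sim\nu}[\theta\in P_i(\tau)]$. The task of Spread$(i,q,\cdot,\cdot)$ is to find a bundle with load at most $1/q$ in coordinates $1,\dots,i$.

The procedure keeps $q$ *slots*. A filled slot $s$ contains a bundle $\nu_s$, a point set $T_s$, and a region $Y_s$ that is a union of pieces of $\mathcal P(U,T_s)$. We call these the *pieces of the slot*.

> **Algorithm 2: Spread$(i,q,\mathcal V,F)$**
>
> 1. If $i=0$, return the point mass at Refute$(j+1,\mathcal V,F)$.
> 2. Let $U$ be the stratum of coordinate $i$. Create empty slots $1,\dots,q$.
> 3. While some slot is empty:
>    - (a) Form $\mathcal V^+$ by adding $\partial(U,T_s)$ to $\mathcal V$, for every filled slot $s$. Form $F^+$ by adding to $F$ the representatives of the pieces of these slots.
>    - (b) Set $\nu\leftarrow$ Spread$(i-1,\,q^2,\,\mathcal V^+,\,F^+)$.
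>    - (c) Give $\tau\in\operatorname{supp}\nu$ type $s$ if $\emptyset\ne P_i(\tau)\subseteq Y_s$ for a filled slot $s$, and type $0$ otherwise. Condition $\nu$ on its most likely type.
>    - (d) Let $Y$ be the union of the sets $P_i(\tau)$ over $\tau\in\operatorname{supp}\nu$. Let $T$ be the set of points in these certificates.
>    - (e) If the type is $0$, put $(\nu,T,Y)$ in an empty slot. If it is $s\neq0$, *overwrite* slot $s$ with $(\nu,\,T\cup\{z_s\},\,Y)$, where $z_s$ is its probe.
> 4. Return the uniform mixture of $\nu_1,\dots,\nu_q$.

**Probes.** The probe $z_s$ is the first point that splits a piece of slot $s$, among those arriving after the slot received its current content. Each arriving example is checked against all slots on the call stack before Refute processes it, whether or not it is a mistake. Lemma 1 shows that the probe has arrived whenever step 3(e) needs it.

## 4 Main results

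### 4.1 Guarantees in the PAC protocol

**Theorem 1 (Learning with constant storage).** *Let $\mathcal C$ have finite VC dimension, and let $\alpha>0$. There is a constant $K=K(\mathcal C,\alpha)$ such that, for all $\epsilon,\delta\in(0,\frac12)$, the class can be PAC learned with $K$ registers and $K\log\frac1{\epsilon\delta}$ bits. The sample size is bounded as follows.*

*(a) If $\mathcal C$ is tame, it is at most*
$$\frac K\epsilon\,\log^\alpha\Big(\frac1\epsilon\Big)\log^2\Big(\frac1\delta\Big).$$

*(b) In general, it is at most $K\epsilon^{-1-\alpha}\log^2(1/\delta)$.*

See Appendix B for the proof.

**Some comments.** The number of registers depends on neither $\epsilon$ nor $\delta$. Apart from a constant-size control, the bits hold counters and indices. Counters are also allowed in the earlier space-bounded models [1, 14]. If an example occupies at least $\log\frac1{\epsilon\delta}$ bits, then the learner's entire memory is within a constant factor of the size of one example.

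Part (a) is within a factor $\log^\alpha(1/\epsilon)$ of the best dependence on $\epsilon$ that unlimited memory allows. Part (b) shows that the exponent of $1/\epsilon$ in space-bounded learning need not depend on the class at all.

### 4.2 Guarantees in the random-order protocol

Part (a) rests on the following result, which needs no counters.

**Theorem 2 (Mistake bound).** *For every tame class there is a constant $K$ such that the deterministic learner of Section 3 uses $K$ registers and $K$ bits. For every $n\ge1$, every $\delta\in(0,1)$ and every list of $n$ examples presented in random order, it makes at most*
$$K\log^K(2n/\delta)$$
*mistakes with probability at least $1-\delta$. Each of its hypotheses is a weighted majority of at most $K$ functions $h_\theta$.*

See Appendix A for the proof. The learner knows neither $n$ nor $\delta$. The constant depends only on $(d,p,B)$, so for extremal classes it depends only on the VC dimension.

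## 5 Discussion

We have shown that constant storage costs almost nothing in sample size for maximum classes, the setting of Floyd's work, and for the usual parametric classes.

**On the constants.** Each depth of the recursion adds several exponentials, so our bound on $K$ is of tower type in $p$. We do not know how much of this is necessary.

**On refutation.** A list that merely contains one counterexample to each hypothesis can grow with the number of strata being refuted. Requiring a constant *fraction* of errors is what lets Fact 1 shorten it to a fixed length. The margin lost by shortening is paid once per depth, and so does not accumulate over time.

**Future directions.** Two questions remain open. We have not removed the factor $\log^\alpha(1/\epsilon)$ in Theorem 1(a). We also do not know whether part (a) holds for every VC class; outside the tame family, we prove only part (b).

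## Appendix A. Proof of Theorem 2

### A.1 Main argument

We use four lemmas. The first three hold for every order of the examples.

**Lemma 1 (Slots).** *In every call of Spread, the following statements hold.*

1. *The regions $Y_s$ are pairwise disjoint, and each is a union of pieces of $\mathcal P(U,T_s)$.*
2. *When a slot is overwritten, its probe has already arrived.*
3. *After an overwrite, each new piece of the slot lies within an old piece of that slot, and the old probe splits none of the new pieces.*

**Lemma 2 (Outputs).** *If Refute$(j,\mathcal U,F)$ returns, its certificate refutes $F\cup\bigcup\mathcal U$ at level $\mu_j$.*

*If Spread$(i,q,\mathcal V,F)$ returns, its bundle has load at most $1/q$ in coordinates $1,\dots,i$. Each of its certificates refutes $F\cup\bigcup\mathcal V$ at level $\mu_{j+1}$.*

*In both cases, all returned examples arrived during the call.*

**Lemma 3 (Memory).** *A constant $K_0=K_0(d,p,B)$ bounds the number of registers and bits, the height of the call stack, the total number of slots on the stack, the size of every set $F$, and the number of mistakes in a call of Refute at depth $p+1$.*

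**Lemma 4 (Number of overwrites).** *With probability at least $1-\delta$, no slot of any call is overwritten more than $R=O(\log^2(2n/\delta))$ times.*

The target has error zero on every certificate, and $\mu_0>0$. By Lemma 2, the outermost call therefore never returns, so the learner makes a prediction on every example.

Consider the tree of calls begun during the $n$ rounds, on the event of Lemma 4. Each completed iteration of step 3 of Spread fills or overwrites a slot. Allowing for one unfinished iteration, every node has at most $K_0(R+2)$ children.

The tree has height at most $K_0$. Mistakes occur only in its leaves, and each leaf makes at most $K_0$ of them. The total number of mistakes is thus at most
$$K_0\big(K_0(R+2)\big)^{K_0}.$$
Together with Lemma 3, this proves the theorem. ∎

### A.2 Proof of Lemmas 1 and 2

We use induction on the execution, assuming Lemma 2 for calls that have already returned. Every returned example was stored in step 1 of Refute during the call or one of its descendants, which gives the last assertion of Lemma 2.

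**Refute at depth $p+1$.** Each mistake multiplies the total weight by at most $3/4$. Suppose that $h_\theta$, with $\theta\in F$, misclassifies $m_\theta$ of the $m=\lceil13\log(2|F|)\rceil$ stored examples. Then $2^{-m_\theta}\le|F|(3/4)^m$, so
$$m_\theta\ge m\log\tfrac43-\log|F|\ge m\big(0.415-\tfrac1{13}\big)\ge\tfrac m3 .$$
After thinning, the error is at least $\frac13-\eta=\mu_{p+1}$.

**Refute at depth $j\le p$.** Let $\theta\in F\cup\bigcup\mathcal U$, and draw $\tau\sim\nu$. If $\theta\in F$, then $\tau$ refutes $\theta$ at level $\mu_{j+1}$. Otherwise $b\ge1$, and all $b$ loads are at most $\eta/b$. By (1) and a union bound, $\tau$ then refutes $\theta$ at that level with probability at least $1-\eta$.

In either case $\mathrm{err}_{\bar\nu}(h_\theta)\ge\mu_{j+1}-\eta$. After thinning, the error is at least $\mu_{j+1}-2\eta=\mu_j$.

**One iteration of Spread.** Suppose that part 1 of Lemma 1 holds at the start of an iteration. Let $\tau$ be a certificate returned in step 3(b), with $P=P_i(\tau)\neq\emptyset$.

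Members of $P$ have error less than $\mu_{j+1}$ on $\tau$. Members of the strata in $\partial(U,T_s)\subseteq\mathcal V^+$ have error at least $\mu_{j+1}$. Hence $P$ is disjoint from these strata. By (T2), for every filled slot $s$,
$$P\text{ lies within a single piece of }\mathcal P(U,T_s).\tag{2}$$

It follows that $P$ is contained in $Y_s$ or disjoint from it. If the selected type is $0$, the new region is therefore disjoint from all existing regions. If the type is $s$, the new region is a subset of $Y_s$. In both cases disjointness is preserved.

The new point set contains the points of every selected $\tau$. By (T1), its partition refines each $\mathcal P(U,\tau)$. Hence $Y$ is a union of pieces of the new partition, and each of those pieces lies within some $P_i(\tau)$. This proves part 1. Combining it with (2) gives the nesting in part 3. The old probe belongs to the new point set, so by (T1) it splits no new piece.

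For part 2, suppose that $\tau$ has type $s\ne0$, and let $Q$ be the piece of slot $s$ that contains $P$. The representative of $Q$ belongs to $F^+$, so its error on $\tau$ is at least $\mu_{j+1}$. The members of $P\subseteq Q$ have smaller error. Some point of $\tau$ must therefore split $Q$. This point arrived during the call in step 3(b), hence after slot $s$ received its content. Thus the probe has arrived.

**The output of Spread.** The case $i=0$ follows from the guarantee for Refute. For $i\ge1$, all certificates refute the required parameters, because $\mathcal V\subseteq\mathcal V^+$ and $F\subseteq F^+$.

At most $q-1$ slots are filled at the start of an iteration, so there are at most $q$ types. The selected type has probability at least $1/q$. Conditioning on it raises each load in coordinates $1,\dots,i-1$ from at most $1/q^2$ to at most $1/q$. Averaging in step 4 preserves this bound.

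In coordinate $i$, any $\theta$ belongs to at most one of the $q$ regions. The load of the average is therefore at most $1/q$ in this coordinate too. ∎

### A.3 Proof of Lemma 3

We show by induction that calls of Refute at depth $j$ satisfy $|\mathcal U|+|F|\le N_j$ for a constant $N_j$. We can take $N_0=2$.

At depth $j$ we have $b\le N_jB(k)$. At most $b+1$ calls of Spread are nested inside such a call before the next call of Refute. Their parameters $q$ are at most $(b/\eta)^{2^b}$.

By induction on $i$, a bundle returned by Spread$(i,q,\cdot,\cdot)$ contains at most $q^{2^i-1}$ certificates. Each has exactly $k$ examples, *regardless of the sizes of $\mathcal V$ and $F$*. Thus every $|T_s|$ is bounded in terms of $N_j$. Each slot adds at most $B(|T_s|)$ strata and at most $B(|T_s|)$ representatives, and this gives a bound $N_{j+1}$.

Since $j\le p+1$, the height of the stack and all these quantities are bounded. So is the number of stored examples, which consist of certificates, point sets, probes and the mistakes of the current leaf.

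It remains to check that nothing else needs to be stored. A stratum of depth $j+1$ is specified by a stratum of depth $j$, a stored point set and a bounded index. Pieces and representatives are specified by a stratum, a stored point set and a bounded index, and a region is a set of pieces. The weights and bundle probabilities are rationals from a fixed finite set. Given the registers, a constant number of bits describes all of this information. ∎

### A.4 Proof of Lemma 4

Index the fixed list of examples by $[n]$. The *split set* of a slot consists of the indices whose points split some piece of the slot.

A split set is determined by the learner's state and by the slot's position on the stack. By Lemma 3, the split sets present between rounds belong to a family $\mathcal A$ that does not depend on the random order and satisfies
$$|\mathcal A|\le K_0\,2^{K_0}(n+1)^{K_0}.$$
Set $\ell=\lceil\log(2K_0n|\mathcal A|/\delta)\rceil$.

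Fix a round $t_0$ and a position on the stack. Condition on a history in which the slot at this position receives new content at the end of round $t_0$. Let $t_1<t_2<\cdots$ be the rounds at which it is subsequently overwritten within the same call, with $t_r=\infty$ if there is no such round. These are stopping times.

When $t_r<\infty$, let $A_r$ be the split set installed at time $t_r$, and let $W_r\subseteq A_r$ consist of the indices that have not yet arrived. If $W_r\ne\emptyset$, let $\zeta_r$ be its first index to arrive. Then $\zeta_r$ is the index of the probe, and it is uniform on $W_r$ given the history up to $t_r$.

By Lemma 1, if $t_{r+1}<\infty$, then $\zeta_r$ exists and arrives by time $t_{r+1}$, and
$$A_{r+1}\subseteq A_r\setminus\{\zeta_r\},\qquad W_{r+1}\subseteq W_r.\tag{3}$$

For a fixed $A\in\mathcal A$, define the event
$$E_r(A)=\big\{t_r<\infty,\quad W_r\neq\emptyset,\quad |A\cap W_r|\ge|W_r|/2,\quad \zeta_r\notin A\big\}.$$
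Given the history up to $t_r$, its probability is at most $1/2$. On $\{t_r<\infty\}$, this history also determines $E_0(A),\dots,E_{r-1}(A)$. Consequently,
$$\Pr\Big[\bigcap_{r<\ell}E_r(A)\Big]\le2^{-\ell}.$$

Suppose that $t_\ell<\infty$ and $|W_\ell|\ge|W_0|/2$. An overwrite never ends a call, so $A_\ell$ is present between rounds and belongs to $\mathcal A$. For every $r<\ell$, relation (3) gives $\zeta_r\notin A_\ell$ and
$$|A_\ell\cap W_r|\ge|W_\ell|\ge|W_r|/2.$$
Thus all the events $E_r(A_\ell)$ with $r<\ell$ occur. By a union bound over $\mathcal A$, this situation has probability at most $|\mathcal A|2^{-\ell}$.

Take a further union bound over the at most $K_0n$ choices of round and position. With probability at least $1-\delta$, every $\ell$ consecutive overwrites of any slot reduce $|W_r|$ by more than half. A slot with $W_r=\emptyset$ cannot be overwritten. Hence we may take $R=\ell(\log n+1)$. ∎

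## Appendix B. Proof of Theorem 1

### B.1 Main argument

Let $\mathcal G\supseteq\mathcal C$ be a class of finite VC dimension $v$, and let $m=k(v,\frac14)$ as in Fact 1. A *base learner* for $\mathcal G$ takes a stored list of $m$ examples and may read more examples from the stream. It uses $O(1)$ registers, and always outputs a member of $\mathcal G$ that is consistent with the list.

**Lemma 5 (Base learner).** *If $\mathcal C$ is tame, there are such a class $\mathcal G$ and a constant $K_1$ with the following property. For every sufficiently large $n$, some base learner reads at most $n$ examples, uses $O(\log n)$ bits, and outputs $g$ with $\mathrm{err}_D(g)\le(\log^{K_1}n)/n$ with probability at least $1-2/n$.*

**Lemma 6 (Search).** *There is a constant $K_2=K_2(v)$ with the following property. Given a base learner, an integer $u\ge2$, and i.i.d. examples from any distribution $Q$, one can output a majority vote $g$ of $O(1)$ base outputs such that $\mathrm{err}_Q(g)\le1/u$ with probability at least $1-1/u$.*

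*The procedure uses at most $u^{K_2}$ examples from $Q$ and at most $u^{K_2}$ base calls. Beyond the space for $O(1)$ base calls and their outputs, it needs $O(1)$ registers and $O(\log u)$ bits.*

We also use a standard test. A *test at level $e$* reads $N$ fresh examples and accepts a hypothesis if it misclassifies at most $eN/2$ of them. The test *errs* if it rejects a hypothesis with error at most $e/4$, or accepts one with error greater than $e$. By the Chernoff bounds,
$$\Pr[\text{the test errs}]\le\exp(-eN/12).\tag{4}$$

It suffices to treat sufficiently small $\epsilon$. We first obtain error $\epsilon/4$ with probability at least $3/4$.

**Parameters.** Let $I\ge2$ be a constant integer, chosen below. Set $L=2I-1$ and $a=\epsilon/(4L)$.

- For part (a), use the base learner of Lemma 5 with $n=\lceil1/a\rceil$, and set $e_0=a\log^{K_1}n$.
- For part (b), take $\mathcal G=\mathcal C$ and let the base learner return a fixed concept consistent with its list. Set $e_0=1$.

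Define $\beta\in(0,1)$ by $a\beta^{1-I}=2e_0$, and put
$$a_i=a\beta^{\,i-I}\quad(1\le i\le I),\qquad u=\lceil8IL/\beta\rceil.$$
Thus $a_1=2e_0$ and $a_I=a$.

**Filtering.** We construct hypotheses $g_1,\dots,g_L$. Let $N_t(x)$ be the number of $g_1,\dots,g_t$ that misclassify $x$, which can be computed from a labeled example. Define
$$w_t(x)=\begin{cases}\beta^{\,I-1-N_t(x)}&\text{if }1\le N_t(x)\le I-1,\\0&\text{otherwise.}\end{cases}$$

In round $t+1$, accept each stream example with probability $\max\{w_t(x),a\}$. Let $Z_t\ge a$ be the acceptance probability, and let $Q_t$ be the law of an accepted example. Obtain $g_{t+1}$ from Lemma 6 with $Q=Q_t$. The base calls read unfiltered examples. The final output is the majority vote of $g_1,\dots,g_L$.

**Error.** Suppose that all $L$ searches succeed and that all base outputs have $D$-error at most $e_0$. A majority vote of such outputs has $D$-error at most $2e_0=a_1$, by Markov's inequality. We claim that
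$$D(N_t\ge i)\le t\,a_i\qquad(1\le i\le I).\tag{5}$$

This holds for $t=0$. If it holds for $t<L$, then
$$Z_t\le a+\sum_{i=1}^{I-1}L\,a_i\,\beta^{I-1-i}=a+\frac{(I-1)La}{\beta}\le\frac{ILa}\beta .$$
Hence $\mathbb E_D\big[w_t\,\mathbb 1[g_{t+1}\ne c]\big]\le Z_t/u\le a$. For $2\le i\le I$, this gives
$$D\big(g_{t+1}\neq c,\ N_t=i-1\big)\le a\beta^{\,i-I}=a_i.$$
For $i=1$, the same bound follows from the $D$-error of $g_{t+1}$. This proves (5) for $t+1$.

The final vote errs only where $N_L\ge I$. Its error is therefore at most $La=\epsilon/4$.

**Resources.** One draw from $Q_t$ takes at most $1/a$ stream examples in expectation, and a base call takes at most $\lceil1/a\rceil$. The expected total is at most $3Lu^{K_2}/a$. Abort the run if it exceeds eight times this bound, which happens with probability at most $1/8$.

In part (a), $u=O(\log^{K_1/(I-1)}(1/\epsilon))$. In part (b), $u=O(\epsilon^{-1/(I-1)})$. Neither $K_1$ nor $K_2$ depends on $I$. A sufficiently large constant $I$ therefore gives sample size $O(\epsilon^{-1}\log^\alpha(1/\epsilon))$ or $O(\epsilon^{-1-\alpha})$, respectively. Since $L$ is constant, the run uses $O(1)$ registers and $O(\log(1/\epsilon))$ bits.

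The searches fail with total probability at most $L/u\le1/16$. In part (a), the base calls fail with total probability at most $2Lu^{K_2}/n$, which is at most $1/16$ for small $\epsilon$. In part (b) they never fail. Thus a run succeeds with probability at least $3/4$.

**Confidence.** Perform up to $J=\lceil\log(1/\delta)\rceil$ independent runs, reusing the memory. Test each output at level $\epsilon$ on $\lceil12\epsilon^{-1}\ln(2J/\delta)\rceil$ examples, and return the first one accepted.

The probability that every run fails is at most $4^{-J}\le\delta/2$. By (4), the probability that some test errs is at most $\delta/2$. Outside these events, the output has error at most $\epsilon$. The total sample size is as stated. ∎

### B.2 Proof of Lemma 5

Let $K$ be the constant of Theorem 2. Let $\mathcal G$ consist of all Boolean functions of at most $K$ members of $(h_\theta)$. It contains $\mathcal C$, and it has finite VC dimension by Sauer's lemma.

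Let $D'$ be the equal mixture of $D$ and the uniform distribution on the stored list. Run the learner of Theorem 2 on at most $n$ i.i.d. examples from $D'$. Conditional on their multiset, $n$ such examples are in uniformly random order. With probability at least $1-1/n$, they therefore produce at most $M=K\log^K(2n^2)$ mistakes.

The hypothesis changes only after a mistake. On this event, some hypothesis is thus correct on the first $\ell=\lfloor(n-M)/(M+1)\rfloor$ examples after its adoption. Stop at the first such hypothesis $g$.

A hypothesis adopted at a given time with $D'$-error greater than $2\ln n/\ell$ lasts this long with probability at most $n^{-2}$. There are at most $n$ relevant adoption times. With probability at least $1-2/n$, the hypothesis $g$ therefore exists and satisfies
$$\mathrm{err}_{D'}(g)\le\frac{2\ln n}{\ell}.$$
Its $D$-error is at most twice this value. For large $n$ the value is below $1/(2m)$, so $g$ is consistent with the list.

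If no $g$ is found, or if $g$ is inconsistent with the list, output a fixed concept of $\mathcal C$ consistent with the list instead. ∎

### B.3 Proof of Lemma 6

The dual class of $\mathcal G$ has VC dimension less than $2^{v+1}$ [2]. Let $r=k(2^{v+1},\frac18)$. Majority votes of $r$ members of $\mathcal G$ have VC dimension bounded in terms of $v$.

Recall that in a class of VC dimension $v'$, with probability at least $1/2$, every hypothesis consistent with $O(v'e^{-1}\log(2/e))$ random examples has error at most $e$ [4]. We can therefore choose $s=O(u^2)$ so that, with probability at least $1/2$ over $S\sim Q^s$, every such vote consistent with $S$ has $Q$-error at most $1/(4u)$.

One *trial* proceeds as follows.

1. Choose independent uniform tuples $J_1,\dots,J_r\in[s]^m$.
2. Read $S\sim Q^s$, keeping only the at most $mr$ examples indexed by these tuples.
3. Run the base learner once for each distinct tuple $J$, on the list $S_J$, to obtain $f_J$.
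4. Form the majority vote of $f_{J_1},\dots,f_{J_r}$.

For the analysis, imagine that the base learner is run independently for *every* $J\in[s]^m$ before the tuples are chosen. This does not change the law of the trial. Fix $S$ and all the outputs $f_J$.

We now follow the argument of [19]. For every distribution on $S$, Fact 1 gives a tuple $J$ such that $f_J$, being consistent with $S_J$, has error at most $1/4$ under that distribution. By the minimax theorem, some distribution on tuples misclassifies each example of $S$ with probability at most $1/4$.

Applying Fact 1 to the dual class gives $r$ tuples such that each example of $S$ is misclassified by at most a $3/8$ fraction of the corresponding hypotheses. Their majority vote is consistent with $S$. The trial chooses these particular tuples with probability $s^{-mr}$. Hence its vote has $Q$-error at most $1/(4u)$ with probability at least $s^{-mr}/2$.

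Perform up to $M=2us^{mr}$ trials. Test each vote at level $1/u$ on $\lceil12u\ln(2uM)\rceil$ fresh examples from $Q$. Return the first vote accepted, or the last vote if none is accepted.

The probability that no trial has error at most $1/(4u)$ is at most $\exp(-u)\le1/(2u)$. By (4), the probability that some test errs is at most $1/(2u)$. Outside these events, the output has $Q$-error at most $1/u$.

Since $m$ and $r$ depend only on $v$, the numbers of examples and base calls are at most $u^{K_2}$. Only one trial is held in memory at a time, and its indices and counters take $O(\log u)$ bits. ∎

## Appendix C. Proof of Proposition 1

A *cell* of $U$ with respect to $T$ is a nonempty set consisting of all parameters in $U$ that induce a given labeling of $T$. In the first three cases, the pieces are either the cells or their connected components. Then (T1) holds, and any piece that is not split by a point of $T$ lies within a piece of $\mathcal P(U,T)$.

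In each of these cases, we define sets $\partial_xU\subseteq U$ and let $\partial(U,T)$ consist of the nonempty sets $\partial_xU$ with $x\in T$. To obtain (T2), it then suffices to prove that
$$\text{every piece of a partition }\mathcal P(U,T')\text{ that is split by }x\text{ meets }\partial_xU.\tag{6}$$

### C.1 Extremal classes

Write $h^{x}$ for the function $h$ with its value at $x$ flipped. We use two standard properties of an extremal class $\mathcal E\subseteq\{0,1\}^G$ on a finite set $G$ [3, 18]:

- Every cell of $\mathcal E$ induces a connected subgraph of the hypercube.
- The *reduction* $\{h|_{G\setminus\{x\}}:h,h^x\in\mathcal E\}$ is extremal.

Let $\Theta$ be the closure of $\mathcal C$ in the compact space $\{0,1\}^{\mathcal X}$. It has the same finite restrictions as $\mathcal C$. The strata of depth $j$ are the nonempty closed extremal subclasses of $\Theta$ with VC dimension at most $d-j$. The pieces are the cells, and
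$$\partial_xU=\{h\in U:\ h(x)=0,\ h^x\in U\}.$$

Suppose that a cell $P$ with respect to $T'$ is split by $x$. For every finite $G\supseteq T'\cup\{x\}$, the restriction $P|_G$ is a cell of $U|_G$. It is connected, so it contains an edge in direction $x$. The closed sets
$$\big\{(h,h')\in P^2:\ h(x)=0,\ h'(x)=1,\ h=h'\text{ on }G\setminus\{x\}\big\}$$
are therefore nonempty, and they shrink as $G$ grows. By compactness they have a common element. This proves (6).

It remains to check that a nonempty $\partial_xU$ is a stratum of the next depth. It is closed. For finite $G\not\ni x$, applying (6) with $T'=G$ shows that $(\partial_xU)|_G$ equals the reduction of $U|_{G\cup\{x\}}$, which is extremal. Adding the constant coordinate $x$ preserves extremality.

Finally, if $\partial_xU$ shatters $G$, then $x\notin G$ and $U$ shatters $G\cup\{x\}$. Thus the VC dimension drops by at least one, and $\partial_xU$ is empty when $U$ has dimension zero.

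### C.2 Definable classes

We use three standard facts about o-minimal expansions of the real field [6, Chapters 3–5]:

- The members of a definable family have a uniformly bounded number of connected components.
- Every nonempty definable set $A$ satisfies $\dim(\overline A\setminus A)<\dim A$.
- Every definable family has finite VC dimension.

Let $\Theta=\mathbb R^p$. For a definable set $U$, put $U^y=\{\theta\in U:h_\theta(x)=y\}$ and
$$\partial_xU=U\cap\overline{U^0}\cap\overline{U^1}.$$
This set lies in $(\overline{U^0}\setminus U^0)\cup(\overline{U^1}\setminus U^1)$, so it is empty or has smaller dimension than $U$.

The strata of depth $j$ are the nonempty sets $\partial_{x_j}\cdots\partial_{x_1}\Theta$. There are none for $j>p$. The pieces are the connected components of the cells. For fixed $j$ and $|T|$, the cells form a definable family, indexed by $x_1,\dots,x_j$, the points of $T$ and their labels. This gives the bound $B$.

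If a connected set $P\subseteq U$ is split by $x$ and misses $\partial_xU$, then $P\cap\overline{U^0}$ and $P\cap\overline{U^1}$ partition $P$ into two nonempty relatively closed sets. This is impossible, which proves (6).

### C.3 Classes of finite Littlestone dimension

Let $\Theta=\mathcal C$, and let $p$ be its Littlestone dimension, which also bounds its VC dimension. The strata of depth $j$ are the nonempty subclasses of Littlestone dimension at most $p-j$. The pieces are the cells.

If $x$ splits $U$, then one of the two resulting halves has smaller Littlestone dimension than $U$ [15]. Let $\partial_xU$ be such a half. If $x$ does not split $U$, let $\partial_xU=\emptyset$. A piece split by $x$ meets both halves, so (6) holds.

### C.4 Boolean combinations

Use the parameter space $\Theta\times\Theta'$, with $h_{(\theta,\theta')}(x)=f(h_\theta(x),h'_{\theta'}(x))$. This family has finite VC dimension by Sauer's lemma.

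The strata are the products $U\times U'$, with depth equal to the sum of the two depths. The pieces are products of pieces, so (T1) holds. Let $\partial(U\times U',T)$ consist of the sets $V\times U'$ with $V\in\partial(U,T)$, and the sets $U\times V'$ with $V'\in\partial(U',T)$.

If a piece $P\times P'$ avoids all these sets, then $P$ avoids every $V$ and $P'$ avoids every $V'$. Applying (T2) in each factor gives (T2) for the product. ∎
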